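\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\hh}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{On Slater Determinants as Starting Vectors\\
for Ground State Calculations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate inverse iteration needs a starting vector of low energy,
and quantum phase estimation one that overlaps with the lower end of
the spectrum. For many-electron systems this vector is usually a
Slater determinant. We show that if its spectral component below an
energy $E$ has norm $\gamma$, then the Rayleigh--Ritz method with its
at most $n$-fold excitations yields an energy of at most $E+\eps$,
where $n$ is polynomial in $1/\eps$ and $\ln(1/\gamma)$ and independent
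of the number of electrons. The error is absolute, and no spectral gap
is required. We prove this for arbitrary determinants if the
interaction strength per orbital is bounded. We prove it for the
electronic Schr\"odinger equation if the determinant has a decaying
density matrix, a bounded mean field, and orbitals and a residual that
are resolved on a fixed length scale. With $M$ orbitals and fixed
$\eps$, the cost is then polynomial in $M$ for fixed $\gamma$, and
quasi-polynomial if $1/\gamma$ is polynomial in $M$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

The convergence of approximate inverse iteration is well understood,
for matrices \cite{DO,KN} as well as for operators with an essential
spectrum \cite{RSZ,Y}. Yserentant's note \cite{Y}, which has the
electronic Schr\"odinger equation in view, assumes a starting vector
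whose Rayleigh quotient lies below the second point of the spectrum.
It obtains a convergence rate in which the dimension does not appear.
It leaves open how large the spaces have to be from which the
corrections are taken, and that is where the number $N$ of electrons
enters. Mixed regularity leads to approximation orders that do not
deteriorate with $N$, but the constants in these estimates still depend
on it \cite{Ybook,GH}. One may therefore ask whether a good starting
vector of the usual kind, a Slater determinant, makes the problem
tractable. The question is also central to quantum computing. Phase
estimation \cite{AL} finds the ground state energy in polynomial time
if the overlap $\gamma$ of the starting vector with the ground state is
at least inverse polynomial, and it is disputed whether this means an
exponential advantage at the fixed absolute accuracy that chemistry
requires \cite{Lee}.

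We answer the question for two classes of operators. The first consists
of all fermionic few-body Hamiltonians with bounded interaction strength
per orbital, and here the determinant is arbitrary. The second is the
electronic Schr\"odinger operator with its unscreened Coulomb
interaction, in the continuum or in a basis. Here the determinant has
to satisfy the conditions (B1) to (B3) below, which are modeled on
neutral insulating matter. Let $\mu_n$ be the minimum of the Rayleigh
quotient over the at most $n$-fold excitations of the determinant. Our
main result, Theorem~\ref{thm:main}, states that for $0<\eps\leq1$ the
spectral component of the determinant below $\mu_n-\eps$ has at most
the norm
\begin{equation*}
C\eps^{-2}\exp\big(-c\,\eps^{1/2}n^{1/2}\big)
\quad\text{or}\quad
C\eps^{-4}\exp\big(-c\,\eps^{1/2}n^{1/4}\big),
\end{equation*}
for the first and the second class, respectively. The constants do not
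depend on the size of the system, and the first exponent is optimal.
Every energy that a measurement in the determinant reaches with inverse
polynomial probability is thus reached, up to any fixed absolute error,
by a classical calculation of quasi-polynomial cost in the number of
orbitals. For a simple ground state and under the hypothesis of
\cite{Y}, inverse iteration attains a given accuracy on a number of
excitation levels that does not depend on $N$.

The closest earlier results concern Hamiltonians on qubits. Gharibian
and Le~Gall \cite{GL} and Le~Gall \cite{LG} gave efficient classical
algorithms for more general starting vectors. Their error is, however,
a fixed fraction of the total interaction strength and so grows with
the system. For inverse polynomial errors the problem is as hard as
general quantum computation \cite{GL}. Zhang, Wu, and Yuan \cite{ZWY}
treat absolute errors by cluster expansions, and reach an arbitrary
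fixed accuracy if the overlap exceeds a threshold. We need no such
threshold, and we admit long-range forces and unbounded operators.
Recent work on sparse eigensolvers \cite{Chin,HMWW} exploits the
compressibility of the eigenvector, a property that we derive here.

The proof distinguishes between a large and a small residual. A large
residual creates excitations that behave almost like bosons. The Ritz
values then fall so fast that the determinant has nearly no weight
below them. A small residual couples the excitation levels so weakly
that an estimate of Combes--Thomas type \cite{CT} applies. A related
alternative underlies the simulation of peaked shallow circuits by
Bravyi, Gosset, and Liu \cite{BGL}. That a large variance allows one to
improve a product state was shown in \cite{AGMS}, and concentration
estimates for gapped ground states can be found in \cite{KAAV}.

The results have clear limits. For a typical large molecule $\gamma$ is
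expected to be exponentially small \cite{Kohn}. They give no saving
then, and phase estimation is inefficient as well. We do not reach a
cost that is polynomial in $1/\gamma$, we do not cover metals with
unscreened interaction, and we make no attempt to obtain realistic
constants.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Excitation spaces and the two classes of operators}

Let $\hh$ be a complex Hilbert space of orbitals and $H$ a selfadjoint
operator on its $N$-fold antisymmetric power. Let $\lambda(u)$ be the
Rayleigh quotient of $H$ and $\lambda_1>-\infty$ its infimum. The norm
$\|u\|$ is always that of the underlying inner product $(u,v)$.

The starting vector $u_0$ is the normed Slater determinant of $N$
orthonormal orbitals $\varphi_i$. The functions in their span are called
occupied, and those in its orthogonal complement in $\hh$ virtual. The
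orthogonal projections onto these two spaces are $P$ and $Q$. The
$j$-th excitation level $W_j$ is spanned by the determinants of $N-j$
occupied and $j$ virtual orbitals. We set
\begin{equation}
V_n=W_0\oplus\dots\oplus W_n,\qquad
\mu_n=\inf\{\lambda(u)\,|\,u\in V_n,\ u\neq0\},
\end{equation}
so that $\lambda(u_0)=\mu_0\geq\mu_1\geq\dots\geq\lambda_1$. In quantum
chemistry, the calculation of $\mu_n$ is known as truncated
configuration interaction. With the spectral projection $\Pi_E$ of $H$
for the interval $(-\infty,E]$, let
\begin{equation}
\omega(E)=\|\Pi_Eu_0\|,\qquad \sigma=\|(H-\mu_0)u_0\|.
\end{equation}
An energy measurement in the state $u_0$ gives a value of at most $E$
with probability $\omega(E)^2$, and $\sigma$ is the norm of the
residual. We consider two cases, both described by a constant $J\geq1$.

\medskip\noindent
{\bf Case A.} The space $\hh$ has a finite orthonormal basis with
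annihilation operators $c_x$, and $H$ is a sum of monomials
\begin{equation}\label{eq:mono}
h\,c_{x_1}^*\cdots c_{x_m}^*c_{y_m}\cdots c_{y_1},\qquad
h\in\mathbb{C},\quad 1\leq m\leq k.
\end{equation}
For every index $x$, the moduli $|h|$ of the coefficients of the
monomials that contain $x$ sum to at most $J$. No geometry is
prescribed, and the $\varphi_i$ are arbitrary.

\medskip\noindent
{\bf Case B.} The space $\hh$ is
$L_2(\mathbb{R}^3\times\{\uparrow,\downarrow\})$ or a finite dimensional
space of $H^1$-functions in it, and $H$ belongs to the quadratic form of
\begin{equation}
-\sum_{i=1}^N\Delta_i-\sum_{i=1}^N\sum_l\frac{Z_l}{|x_i-\xi_l|}
+\sum_{i<j}\frac{1}{|x_i-x_j|},
\end{equation}
with any finite number of nuclei. Variables include the spin, integrals
the sum over it, and distances refer to the positions. Let $F$ be the
operator on $\hh$ that belongs to the form of the Fock operator, the sum
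of the one-electron Hamiltonian and the Coulomb and exchange terms
formed with $P$. We assume that there is a finite dimensional subspace
$\hh'$ of $\hh$ that contains the $\varphi_i$ and for which the
following holds.
\begin{itemize}
\item[(B1)] The kernel of $P$ satisfies
$|P(x,y)|\leq J(1+|x-y|)^{-3}$.
\item[(B2)] $\|\nabla f\|^2\leq J\|f\|^2$ for $f\in\hh'$, and
$\sigma\leq J(1+\sigma')$, where $\sigma'$ is the norm of the residual
of $u_0$ in the problem with the orbital space $\hh'$.
\item[(B3)] $F\geq-J$, $\|FP\|\leq J$, and $(f,Ff)\leq J\|f\|^2$ for
$f\in\hh'$.
\end{itemize}
Condition (B1) is much weaker than the exponential decay that is typical
of insulators \cite{BBR}. Condition (B3) essentially excludes
electrostatic potentials that grow with the system. The second half of
(B2) is a saturation assumption: a basis of fixed resolution sees a
fixed fraction of a large residual. It is void if $\hh=\hh'$. The
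$\varphi_i$ need not solve the Hartree--Fock equations, and nothing is
assumed about the spectrum or the eigenfunctions of $H$.

\medskip
We set $\nu=1$ in Case~A, and $\nu=2$ and $k=2$ in Case~B. The letters
$c$ and $C$ denote positive constants that depend only on $J$ and $k$.
Up to Theorem~\ref{thm:main}, the space $\hh$ is assumed to be finite
dimensional.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The operator as seen from the starting vector}

We use the particle-hole formalism and Wick's theorem; see \cite{SB}.
Let the $\varphi_a$ form an orthonormal basis of the virtual space. Let
$z_a$ annihilate an electron in $\varphi_a$, and let $z_i$ create one in
$\varphi_i$. These operators satisfy the canonical anticommutation
relations and map $u_0$ to zero. In Case~A we regard orbitals as
functions of the basis index $x$ and integrals as sums. In both cases
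the operator that annihilates an electron at $x$ is then $a_x+b_x^*$,
where
\begin{equation}
a_x=\sum_a\varphi_a(x)z_a,\qquad b_x=\sum_i\overline{\varphi_i(x)}z_i.
\end{equation}
The operators $\int a_x^*a_x\,dx$ and $\int b_x^*b_x\,dx$ count the
particles and the holes, and both take the value $j$ on $W_j$. The
operator norm of a linear combination of the $z_i$ is the Euclidean norm
of its coefficients. For every array $t$ with Euclidean norm $|t|$ and
every vector $v$ with at most $j$ particles, therefore
\begin{equation}\label{eq:pair}
\Big\|\sum_{a,i}t_{ai}z_iz_av\Big\|
\leq\sum_a\Big(\sum_i|t_{ai}|^2\Big)^{1/2}\|z_av\|
\leq\sqrt{j}\;|t|\,\|v\|.
\end{equation}

Moving all $z^*$ to the left of all $z$, one obtains the decomposition
\begin{equation}\label{eq:dec}
H=\mu_0+D+S+\sum_{d=1}^k(R_d+R_d^*).
\end{equation}
Here $R_d$ collects the terms that consist of $2d$ factors $z^*$ alone.
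It raises the level by $d$. The selfadjoint operators $D$ and $S$
collect the terms with factors of both kinds. The first preserves the
level, and the second changes it by at least one and at most $k$. With
$\sigma_d=\|R_du_0\|$, one has $\sigma^2=\sum_d\sigma_d^2$. The aim of
this section is to prove, for normed $u\in W_j$, the estimates
\begin{gather}
(u,Du)\geq-Cj^\nu,\qquad \|Su\|\leq Cj^{(\nu+1)/2},\label{eq:H1}\\
\big|\,\|R_du\|^2-\|R_d^*u\|^2-\sigma_d^2\,\big|\leq Cj^\nu,
\label{eq:H2}\\
(u,Du)\leq Cj^\nu.\label{eq:H3}
\end{gather}
The size of the system then enters only through the numbers $\sigma_d$.

The proof of (\ref{eq:H2}) starts in both cases from Wick's theorem for
$R^*R$, $R=R_d$, in the form
\begin{equation}
\|Ru\|^2=\sum_{m=0}^{2d}\frac{(-1)^m}{m!}
\sum_{\alpha_1,\dots,\alpha_m}
\|(\partial_{\alpha_1}\cdots\partial_{\alpha_m}R^*)u\|^2,
\end{equation}
where $\partial_\alpha$ is the anticommuting derivative with respect to
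$z_\alpha$. The terms for $m=0$ and $m=2d$ are $\|R^*u\|^2$ and
$\sigma_d^2$. By the product rule, it suffices to bound the following
quantities, which we call the contracted sums. One writes $R^*$ as a sum
or integral of products of $2d$ factors $a_x$ and $b_x$, and selects $m$
of the $2d$ positions, $0<m<2d$. One replaces the factors in these
positions by $\varphi_a(x)$ or $\overline{\varphi_i(x)}$, respectively,
applies the result to $u$, and sums the squared norms over the $m$
orbital indices.

\begin{lemma}\label{lm:A}
In Case~A, the estimates (\ref{eq:H1}), (\ref{eq:H2}), and
(\ref{eq:H3}) hold.
\end{lemma}

\begin{proof}
Reordering a monomial (\ref{eq:mono}) produces at most $C$ products of
operators $a_x$, $b_x$ and their adjoints. Their indices are taken from
the monomial, and their coefficients are bounded by $|h|$, as the matrix
entries of $P$ and $Q$ are bounded by one. The moduli of the new
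coefficients that belong to a given index thus sum to at most $C$. All
factors have norm at most one. The numbers
\begin{equation*}
n_x(u)=\big(\|a_xu\|^2+\|b_xu\|^2\big)^{1/2}
\end{equation*}
satisfy $\sum_xn_x(u)^2=2j$. A term of $D+S$ with coefficient $h$, first
index $x$, and last index $y$ contributes at most $|h|\,n_x(v)n_y(u)$ to
$|(v,(D+S)u)|$. For normed $v\in W_l$, the sum of these contributions is
by the Cauchy--Schwarz inequality at most $C\sqrt{lj}$. As only
$|l-j|\leq k$ matters, (\ref{eq:H1}) and (\ref{eq:H3}) follow.

In a contracted sum, let $X$ be the tuple of the indices in the selected
positions, $Y$ that of the other ones, $y$ the last entry of $Y$, and
$h_{XY}$ the coefficient. By Bessel's inequality the sum is at most
\begin{equation*}
\sum_X\Big(\sum_Y|h_{XY}|\,n_y(u)\Big)^2
\leq C\sum_{X,Y}|h_{XY}|\,n_y(u)^2\leq Cj.
\qedhere
\end{equation*}
\end{proof}

The Coulomb potential $U_x(y)=1/|x-y|$ is not summable in this sense.
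What helps is that a particle and a hole that are created together act
from a distance like a dipole. This is expressed by the next lemma, in
which $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm.

\begin{lemma}\label{lm:dipole}
In Case~B, for all $x$ and all $f\in\hh'$,
\begin{equation}\label{eq:hardy}
\|U_xf\|\leq C\|f\|,\qquad \|QU_xP\|_{\HS}\leq C.
\end{equation}
The functions $\varrho=\sum_{a,i}t_{ai}\varphi_a\overline{\varphi_i}$
have the Coulomb energy
\begin{equation}\label{eq:coul}
0\leq\iint\frac{\overline{\varrho(x)}\varrho(y)}{|x-y|}\,dx\,dy
\leq C\,|t|^2.
\end{equation}
\end{lemma}

\begin{proof}
The first estimate follows from Hardy's inequality and (B2). If $\phi$
is a bounded function on $\mathbb{R}^3$ with square integrable gradient,
then $Q\phi P=Q(\phi P-P\phi)$ and, by (B1),
\begin{equation}\label{eq:grad}
\|Q\phi P\|_{\HS}^2
\leq C\iint\frac{|\phi(x+s)-\phi(x)|^2}{(1+|s|)^6}\,dx\,ds
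\leq C\|\nabla\phi\|^2,
\end{equation}
because $|s|^2(1+|s|)^{-6}$ is integrable. This covers the part
$\min(U_x,1)$ of $U_x$. The remaining part $(U_x-1)_+$ is square
integrable, and the density $\int|P(y,y')|^2dy'$ is bounded by (B1).
This proves (\ref{eq:hardy}).

Let $e$ be the integral in (\ref{eq:coul}) and $\phi$ the Coulomb
potential of $\varrho$, which is bounded since $\varrho\in L_1\cap L_3$.
Then $\|\nabla\phi\|^2=4\pi e$, and (\ref{eq:grad}) yields
\begin{equation*}
e=\int\overline{\phi}\varrho\,dx\leq|t|\,\|Q\phi P\|_{\HS}
\leq C\,|t|\sqrt{e}.
\qedhere
\end{equation*}
\end{proof}

Applied to the components, these estimates extend to functions and
arrays with values in a Hilbert space.

\begin{lemma}\label{lm:B}
In Case~B, the estimates (\ref{eq:H1}) and (\ref{eq:H2}) hold. If
$\hh=\hh'$, then (\ref{eq:H3}) holds, too.
\end{lemma}

\begin{proof}
Let $B_x=\int U_x(y)\,b_ya_y\,dy$. By (\ref{eq:pair}) and
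(\ref{eq:hardy}), the norm of $B_x$ on vectors with at most $j$ particles
is at most $C\sqrt{j}$. The parts of (\ref{eq:dec}) are
\begin{gather*}
R_1^*=\sum_{a,i}(\varphi_i,F\varphi_a)\,z_iz_a,\qquad
R_2^*=\frac12\iint\frac{b_ya_yb_xa_x}{|x-y|}\,dx\,dy,\\
S=T+T^*,\qquad T=\int\big(a_x^*B_xa_x-b_x^*B_xb_x\big)\,dx,
\end{gather*}
and the operator $D$ with the quadratic form
\begin{align*}
(u,Du)={}&\sum_{a,a'}(\varphi_a,F\varphi_{a'})(z_au,z_{a'}u)
-\sum_{i,i'}(\varphi_i,F\varphi_{i'})(z_{i'}u,z_iu)\\
&+\iint\frac{\frac12\|a_ya_xu\|^2+\frac12\|b_yb_xu\|^2
-\|b_ya_xu\|^2+(b_xa_xu,b_ya_yu)}{|x-y|}\,dx\,dy.
\end{align*}
For normed $u\in W_j$ and $v\in W_{j-1}$,
\begin{equation*}
|(v,Tu)|\leq C\sqrt{j}\int\big(\|a_xv\|\,\|a_xu\|
+\|b_xv\|\,\|b_xu\|\big)\,dx\leq Cj^{3/2}.
\end{equation*}
As $Su_0=0$, this proves the estimate for $S$.

By (B3), the first line of $(u,Du)$ is at least $-2Jj$, and for
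$\hh=\hh'$ at most $2Jj$. The first, the second, and the fourth part of
the double integral are nonnegative. As a function of $y$, $b_yv$ is a
combination of the $\overline{\varphi_i}$. The second and the third part
are therefore by (\ref{eq:hardy}) at most $Cj^2$ in modulus, and for
$\hh=\hh'$ so is the first. The fourth is at most $Cj^2$ by
(\ref{eq:coul}), applied to the array $t_{ai}=z_iz_au$ of norm $j$. This
proves the claims on $D$.

The contracted sums for $R_1$ are at most $\|QFP\|^2j\leq J^2j$. Up to
the exchange of $x$ and $y$, those for $R_2$ are of four kinds. Let $d_x$
and $d_x'$ each stand for $a_x$ or $b_x$.

If one factor at $x$ is selected, Bessel's inequality gives the bound
$\int\|B_xd_xu\|^2dx\leq Cj^2$.

If one factor at $x$ and one at $y$ are selected, the function
$d_y'd_xu$, whose $L_2$-norm is at most $j$, is multiplied by $1/|x-y|$
and tested against orthonormal products of orbitals. In the variable
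$y$, either this function or the test functions are combinations of
occupied orbitals or their conjugates. The first estimate in
(\ref{eq:hardy}), or its adjoint, gives the bound $Cj^2$.

If both factors at $x$ are selected, the array $z_iz_au$ is multiplied
by the matrix of the Coulomb interactions between the products
$\varphi_a\overline{\varphi_i}$. By (\ref{eq:coul}) and the
Cauchy--Schwarz inequality, this matrix has a norm of at most $C$. The
bound is again $Cj^2$.

If both factors at $x$ and one at $y$ are selected, Bessel's inequality
in $y$ gives the bound $\int\|QU_yP\|_{\HS}^2\|d_yu\|^2dy\leq Cj$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Convergence and error estimates}

Let $H_{ij}$ be the block of $H$ that maps $W_j$ to $W_i$. It vanishes
for $|i-j|>k$. Let $K_n$ be the maximum of the norms of the blocks with
$i\neq j$ and $\min(i,j)\leq n$.

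\begin{lemma}\label{lm:lower}
For all $n\geq1$,
\begin{equation}\label{eq:K}
K_n\leq C\big(\sigma\sqrt{n}+n^{(\nu+1)/2}\big),\qquad
\mu_n\geq\mu_0-C\big(\sigma\sqrt{n}+n^\nu\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $r_j$ be the norm of $R_d$ on $W_j$, with $r_j=0$ for $j<0$. The
norm of $R_d^*$ on $W_j$ is $r_{j-d}$. By (\ref{eq:H2}),
$r_j^2\leq r_{j-d}^2+\sigma^2+Cj^\nu$, and hence
$r_j^2\leq(j+1)(\sigma^2+Cj^\nu)$. Together with (\ref{eq:H1}) this
proves the first estimate. The second follows from
$\mu_n\geq\mu_0-Cn^\nu-2kK_n$.
\end{proof}

The next lemma shows that the gain $\sigma\sqrt{n}$ is actually
attained. For $\sigma^2$ proportional to $N$ and fixed $n$, the two
lemmas express the familiar square root behavior of truncated
configuration interaction.

\begin{lemma}\label{lm:upper}
For all $n\geq k$,
\begin{equation}\label{eq:upper}
\mu_n\leq\mu_0-c\,\sigma\sqrt{n}+Cn^\nu.
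\end{equation}
\end{lemma}

\begin{proof}
Assume first that (\ref{eq:H3}) holds. Choose $d$ with
$\sigma_d^2\geq\sigma^2/k$, and let $C'$ be the constant in
(\ref{eq:H2}). If $\sigma_d^2<2C'n^\nu$, then
$\sigma\sqrt{n}\leq Cn^\nu$, and (\ref{eq:upper}) follows from
$\mu_n\leq\mu_0$. Otherwise let
\begin{equation*}
v_l=R_d^{\,l}u_0\in W_{dl},\qquad \beta_l=\|v_l\|/\|v_{l-1}\|,
\end{equation*}
so that $\beta_1=\sigma_d$. Testing with $v_{l-1}$ shows
$\|R_d^*v_l\|\geq\beta_l\|v_l\|$. As long as $dl\leq n$, therefore
\begin{equation*}
\beta_{l+1}^2\geq\beta_l^2+\sigma_d^2/2
\end{equation*}
by (\ref{eq:H2}), and none of these vectors vanishes. For
$l=\lfloor n/d\rfloor$ it follows that $\beta_l\geq c\,\sigma\sqrt{n}$.
The difference of the normed versions of $v_{l-1}$ and $v_l$ lies in
$V_n$. By (\ref{eq:dec}), (\ref{eq:H1}), and (\ref{eq:H3}), its Rayleigh
quotient is at most $\mu_0-\beta_l+Cn^\nu$.

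In Case~B, we apply this to the orbital space $\hh'$, whose Ritz values
are upper bounds for the $\mu_n$, and use $\sigma'\geq\sigma/J-1$.
\end{proof}

We now relate the Ritz values to the spectral distribution of $u_0$. To
reach energies below $\mu_n$, the starting vector has to tunnel through
$n$ levels. No upper bound for the diagonal blocks, and thus for the
kinetic energy, is needed here.

\begin{lemma}\label{lm:tunnel}
If $n\geq1$, $K\geq K_n$, and $0<\eps\leq K$, then
\begin{equation}
\omega(\mu_n-\eps)\leq C\,\frac{K}{\eps}\,
\exp\Big(-c\,n\sqrt{\eps/K}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $E=\mu_n-\eps$. For $v\in V_n$ we write $(H-E)v=Av+Xv$, with $Av$ in
$V_n$ and $Xv$ orthogonal to $V_n$. Then $A\geq\eps$. The operator $X$
has a norm of at most $kK$ and vanishes on the levels $j\leq n-k$. Let
$\Theta$ multiply the elements of $W_j$ by $e^{\theta j}$, where
\begin{equation*}
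\theta^2=\frac{\eps}{4k^3K},\qquad 0<k\theta\leq1.
\end{equation*}
The selfadjoint part of $\Theta A\Theta^{-1}$ has the blocks
$\cosh(\theta(i-j))A_{ij}$. Its distance to $A$ is at most
$2kK(k\theta)^2=\eps/2$, so that it is bounded from below by $\eps/2$.
As $\Theta u_0=u_0$, the function $v(t)=e^{-tA}u_0$ satisfies for
$t\geq0$
\begin{equation*}
\|\Theta v(t)\|\leq e^{-\eps t/2},\qquad
\|Xv(t)\|\leq kKe^{-\theta(n-k)}e^{-\eps t/2}.
\end{equation*}
The operators $e^{t(H-E)}\Pi_E$ are contractions, and
\begin{equation*}
\frac{d}{dt}\,e^{t(H-E)}\Pi_Ev(t)=e^{t(H-E)}\Pi_EXv(t).
\end{equation*}
Integration from zero to infinity yields
$\|\Pi_Eu_0\|\leq2kK\eps^{-1}e^{1-\theta n}$.
\end{proof}

For a large residual and fixed $\eps$, this estimate is useless, since
$K_n$ grows with $\sigma$. But the distances between the Ritz values
then grow in the same proportion.

\begin{lemma}\label{lm:large}
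There is a constant $C_1\geq1$, depending only on $J$ and $k$, such that
$\sigma\geq C_1n^{\nu-1/2}$ implies
\begin{equation}
\omega(\mu_n+1)\leq Ce^{-cn}.
\end{equation}
\end{lemma}

\begin{proof}
Let $c_0\leq1\leq C_0$ be constants with which (\ref{eq:K}) and
(\ref{eq:upper}) hold, and set
\begin{equation*}
C_1=\frac{8C_0}{c_0},\qquad
m=\Big\lfloor\Big(\frac{c_0}{4C_0}\Big)^2n\Big\rfloor,\qquad
\eps=\frac{c_0}{4}\,\sigma\sqrt{n}.
\end{equation*}
As $\omega\leq1$, we may assume that $n\geq k$ and $m\geq1$. Then
$C_0\sigma\sqrt{m}\leq\eps$ and $1\leq2C_0n^\nu\leq\eps$. Therefore
\begin{equation*}
\mu_m-\mu_n\geq4\eps-C_0\sigma\sqrt{m}-2C_0n^\nu\geq\eps+1,
\qquad K_m\leq2\eps.
\end{equation*}
Lemma~\ref{lm:tunnel}, applied on the level $m$ with $K=2\eps$, gives
$\omega(\mu_n+1)\leq\omega(\mu_m-\eps)\leq Ce^{-cm}$.
\end{proof}

The residual can now be eliminated. From here on, the full space
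$\hh=L_2$ is again admitted in Case~B.

\begin{theorem}\label{thm:main}
In Case~A, with $\nu=1$, and in Case~B, with $\nu=2$,
\begin{equation}\label{eq:main}
\omega(\mu_n-\eps)\leq
C\eps^{-2\nu}\exp\big(-c\,\eps^{1/2}n^{1/(2\nu)}\big)
\end{equation}
for all $n\geq1$ and $0<\eps\leq1$. In particular, if
$\omega(E)\geq\gamma>0$, then $\mu_n\leq E+\eps$ as soon as
\begin{equation}\label{eq:level}
n\geq C\Big(\frac1\eps\,\ln^2\frac{2}{\gamma\eps}\Big)^{\nu}.
\end{equation}
The constants depend only on $J$ and $k$.
\end{theorem}

\begin{proof}
Let $\hh$ at first be finite dimensional, and let
$s=\eps^{1/2}n^{1/(2\nu)}$. If $\sigma\leq C_1n^{\nu/2}$,
Lemma~\ref{lm:lower} allows us to apply Lemma~\ref{lm:tunnel} with
$K=Cn^{(\nu+1)/2}$. For both values of $\nu$, this gives the bound
\begin{equation*}
C\eps^{-2\nu}s^{\nu(\nu+1)}e^{-cs},
\end{equation*}
and the power of $s$ is absorbed by decreasing $c$. If
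$\sigma>C_1n^{\nu/2}$, the number $m=\lfloor n^{1/\nu}\rfloor\leq n$
satisfies $\sigma\geq C_1m^{\nu-1/2}$. By Lemma~\ref{lm:large}, then
\begin{equation}\label{eq:alt}
\omega(\mu_n+1)\leq\omega(\mu_m+1)\leq C\exp\big(-c\,n^{1/\nu}\big),
\end{equation}
which is stronger than (\ref{eq:main}).

For $\hh=L_2$, choose an increasing sequence of finite dimensional
subspaces of $H^1$ that contain $\hh'$ and whose union is dense in
$H^1$. They satisfy (B1) to (B3) with the same $J$, because their
residuals are projections of the full one and their Fock operators are
compressions of $F$. Their antisymmetric powers exhaust a dense subspace
of the form domain of $H$. By C\'ea's lemma, the Galerkin resolvents at a
point below $\lambda_1$ converge strongly, and so the spectral measures
of $u_0$ converge weakly. The Ritz values for the subspaces are not less
than $\mu_n$. The weights of the open half-line below $\mu_n-\eps/2$ are
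thus uniformly bounded by means of (\ref{eq:main}), with $\eps/2$ in
place of $\eps$, and this bound passes to the limit.

Finally, $\mu_n>E+\eps$ would imply $\gamma\leq\omega(\mu_n-\eps)$. Under
the condition (\ref{eq:level}), this contradicts (\ref{eq:main}).
\end{proof}

If $u_0$ has the overlap $\gamma$ with a ground state, one can choose
$E=\lambda_1$ and obtains $0\leq\mu_n-\lambda_1\leq\eps$. Weight near
$\lambda_1$ serves equally well, and $\lambda_1$ need not be isolated or
an eigenvalue at all.

The exponent $\sqrt{\eps n}$ in Case~A cannot be improved, as a model of
Lipkin type \cite{LMG} shows. Take $2N$ basis orbitals, let $u_0$ occupy
the first $N$, and set
\begin{equation*}
L=\frac{1}{\sqrt{N}}\sum_{x=1}^Nc_{N+x}^*c_x,\qquad
H=(L+L^*)^2+\delta\,(L-L^*)^2,\qquad \delta=\frac{\eps}{4(n+1)}.
\end{equation*}
This is Case~A with $k=2$ and an absolute constant $J$. By
(\ref{eq:pair}), the norms of $L$ and $L^*$ on $V_n$ are at most
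$\sqrt{n+1}$, so that $\mu_n\geq-\eps$. On the normed versions of the
vectors $L^{2l}u_0$, the operator $H$ acts as a Jacobi matrix. As
$N\to\infty$, its diagonal and off-diagonal entries tend to
\begin{equation*}
(1-\delta)(4l+1),\qquad (1+\delta)\sqrt{(2l+1)(2l+2)}.
\end{equation*}
These are recurrence coefficients of Meixner--Pollaczek polynomials
\cite[Sect.~9.7]{KLS}, whose moment problem is determinate. The spectral
measure of $H/(8\sqrt{\delta})$ in $u_0$ thus tends to the measure with
the density
\begin{equation*}
\frac{\sqrt{2\sin\vartheta}}{2\pi^{3/2}}\,e^{(2\vartheta-\pi)t}\,
\big|\Gamma(\tfrac14+it)\big|^2,\qquad
\cos\vartheta=-\frac{1-\delta}{1+\delta},\quad 0<\vartheta<\pi.
\end{equation*}
For $t\leq0$, Stirling's formula bounds it from below by
$c\,\delta^{1/4}e^{7t}$. For large $N$, therefore
\begin{equation*}
\omega(\mu_n-\eps)\geq\omega(-2\eps)
\geq c\,(\eps/n)^{1/8}\exp\big(-C\sqrt{\eps n}\,\big).
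\end{equation*}
Whether the exponent in Case~B is optimal, we do not know.

In the presence of a spectral gap, the powers of $1/\eps$ in
(\ref{eq:level}) can be replaced by powers of the inverse gap. Let
$\lambda_1$ be a simple eigenvalue with normed eigenvector $\psi$, and
let $\lambda_2$ be the infimum of the Rayleigh quotient on the orthogonal
complement of $\psi$.

\begin{theorem}\label{thm:gap}
In both cases, let $\lambda_1$ be simple, $\lambda_2-\lambda_1\geq g$,
and $|(u_0,\psi)|\geq\gamma$, where $0<g,\gamma\leq1$. For
$0<\eps\leq1$, then $\mu_n-\lambda_1\leq\eps$ as soon as
\begin{equation}\label{eq:gap}
n\geq C\Big(\frac1g\,\ln^2\frac{2}{\gamma g\eps}\Big)^{\nu}.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to treat finite dimensional $\hh$. Along the subspaces from
the last proof, the minimum eigenvalues tend to $\lambda_1$, and by the
min-max principle the gaps and overlaps eventually exceed $g/2$ and
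$\gamma/2$.

Let the constant in (\ref{eq:gap}) be sufficiently large. As
$\omega(\mu_n+1)\geq\gamma$, the alternative (\ref{eq:alt}) is excluded.
Hence $K_n\leq K=Cn^{(\nu+1)/2}$, where we may take $K\geq1$. For
$m=\lfloor n/2\rfloor$, Theorem~\ref{thm:main} gives
$\mu_m\leq\lambda_1+g/4$. The normed Ritz vector $v\in V_m$ therefore
satisfies $|(v,\psi)|^2\geq3/4$. Let $\psi_j$ be the component of $\psi$
in $W_j$ and $t_l=\sum_{j>l}\|\psi_j\|^2$. Then $t_m\leq1/4$, and for all
$u$ orthogonal to $V_m$
\begin{equation}\label{eq:coerc}
(u,(H-\lambda_1)u)\geq g\big(\|u\|^2-|(u,\psi)|^2\big)
\geq\tfrac34\,g\,\|u\|^2.
\end{equation}

Let $p=\lceil(4k^3K/g)^{1/2}\rceil$ and $m\leq l\leq n-k-p$. Let $f_j$
vanish for $j\leq l+k$, equal one for $j\geq l+k+p$, and be linear in
between. For $u=\sum_jf_j\psi_j$, and equally for $\psi-u$, the
eigenvalue equation gives
\begin{equation}\label{eq:ims}
(u,(H-\lambda_1)u)=-\frac12\sum_{i,j}(f_i-f_j)^2(\psi_i,H\psi_j)
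\leq\frac{k^3K}{p^2}\,t_l\leq\frac{g}{4}\,t_l,
\end{equation}
because only indices with $0<|i-j|\leq k$ and $l<\min(i,j)\leq n$
contribute. With (\ref{eq:coerc}), $t_{l+k+p}\leq t_l/3$ follows. Let
$l=m+r(k+p)$, with the largest integer $r$ for which $l\leq n-k-p$. Then
\begin{equation*}
r\geq c\,g^{1/2}n^{1/(2\nu)}-2\geq\ln(1/\eps),\qquad t_l\leq3^{-r}.
\end{equation*}
For this $l$, the vector $\psi-u$ lies in $V_n$ and has a squared norm of
at least $3/4$. By (\ref{eq:ims}), its Rayleigh quotient exceeds
$\lambda_1$ by at most $\eps$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The iterations and their cost}

If $\hh$ has the dimension $M\geq2$, that of $V_n$ is
\begin{equation}
\sum_{j\leq n}\binom{N}{j}\binom{M-N}{j}\leq M^{2n}.
\end{equation}
Given the coefficients of $H$ and of the $\varphi_i$, the matrix of the
Ritz problem can be set up, and its minimum eigenvalue be found up to the
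error $\eps$, in $M^{O(n)}$ arithmetic operations, with $n$ from
(\ref{eq:level}) or (\ref{eq:gap}). For fixed $J$, $k$, and $\eps$, this
is polynomial in $M$ if $\gamma$ is fixed, and quasi-polynomial if
$1/\gamma$ is polynomial in $M$. For a simple ground state with a fixed
gap, it remains quasi-polynomial for inverse polynomial errors.

In Case~A this extends to linear combinations of polynomially many
determinants with polynomially bounded coefficients. If such a vector has
an inverse polynomial component below $E$, then by the triangle
inequality so has one of the determinants, and one can try them all.

We return to approximate inverse iteration. As in \cite{Y}, a constant is
added to $H$ so that $\lambda_1>0$, which does not affect our estimates.
Let $a(u,v)$ be the form of the shifted operator. The correction $w$ of a
normed iterate $u$ solves
\begin{equation}
a(\chi,w)=a(\chi,u)-\lambda(u)(\chi,u)
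\end{equation}
for all $\chi$ in the form domain. We replace it by its best
approximation $v$ in $V_n$ with respect to the energy norm, and take the
normed version of $u-v$ as the next iterate.

\begin{theorem}\label{thm:inverse}
In both cases, let $\lambda_1$ be simple and $\lambda(u_0)<\lambda_2$.
Let $0<\eps\leq1$, and let $n$ satisfy (\ref{eq:gap}) with
\begin{equation*}
g=\min(1,\lambda_2-\lambda_1),\qquad
\gamma^2=\frac{\lambda_2-\lambda(u_0)}{\lambda_2-\lambda_1}.
\end{equation*}
The iterates $u_l$ that start from the determinant $u_0$ then stay in
$V_n$ and satisfy
\begin{equation}
\lambda(u_l)-\lambda_1\leq
\Big(1-\frac12\Big(\frac{\lambda_2-\lambda(u_0)}{\lambda_2}\Big)^2\Big)^{l}
(\lambda(u_0)-\lambda_1)+\eps.
\end{equation}
\end{theorem}

\begin{proof}
Splitting $u_0$ into a multiple of $\psi$ and the orthogonal rest shows
$|(u_0,\psi)|\geq\gamma$. Hence $\mu_n\leq\lambda_1+\eps$ by
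Theorem~\ref{thm:gap}. The process is exact inverse iteration for the
restriction of the form to $V_n$. By the min-max principle, this
restriction has the simple eigenvalue $\mu_n$, and the rest of its
spectrum begins at a point $\lambda_2'\geq\lambda_2$. According to
\cite[Theorem~3.1]{Y}, applied with $\eta=0$ to the real parts of the
forms, a step from a Rayleigh quotient $\lambda<\lambda_2'$ multiplies
its distance to $\mu_n$ by at most
\begin{equation*}
1-\frac{\lambda\,s^2}{\lambda+s^2(\lambda-\mu_n)}\leq1-\frac{s^2}{2},
\qquad s=\frac{\lambda_2'-\lambda}{\lambda_2'}.
\end{equation*}
As the Rayleigh quotients decrease, $s\geq1-\lambda(u_0)/\lambda_2$ in
every step.
\end{proof}

In Case~A, even the number of steps of the unpreconditioned Lanczos
method is independent of the size of the system, although the width of
the spectrum is not. For sparse interactions, this leads to a cost that
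is linear in $M$.

\begin{theorem}\label{thm:lanczos}
In Case~A, let $\omega(\lambda_1+\eps)\geq\gamma>0$, where
$0<\eps\leq1$. The minimum $\tau$ of the Rayleigh quotient on the span of
$u_0,Hu_0,\dots,H^mu_0$ then satisfies $\tau\leq\lambda_1+2\eps$ as soon
as
\begin{equation}\label{eq:steps}
m\geq\frac{C}{\eps}\,\ln^2\frac{2}{\gamma}.
\end{equation}
If, in addition, every index occurs in at most $J$ monomials and $u_0$ is
a determinant of basis orbitals, $\lambda_1$ can be calculated up to the
error $3\eps$ in $M\exp(C\eps^{-1}\ln^2(2/\gamma))$ exact arithmetic
operations.
\end{theorem}

\begin{proof}
Since $\omega(\mu_m+1)\geq\gamma$, Lemma~\ref{lm:large} and
(\ref{eq:steps}) imply $\sigma\leq C_1\sqrt{m}$. The Krylov space lies in
$V_{km}$. By Lemmas~\ref{lm:A} and~\ref{lm:lower}, the spectrum of the
compression $H'$ of $H$ to it is contained in $[\tau,\tau+K]$, where
$K=Cm\geq1$. With the Chebyshev polynomial $T_m$, let
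$p(t)=T_m(1+2(\tau-t)/K)$. The vector $p(H)u_0=p(H')u_0$ has a norm of at
most one, and for $t\leq\tau-\eps$
\begin{equation*}
p(t)\geq T_m(1+2\eps/K)\geq\tfrac12\exp\big(m\sqrt{\eps/K}\big).
\end{equation*}
Thus $\omega(\tau-\eps)\leq2\exp(-c\sqrt{\eps m})<\gamma$, which proves
the first claim.

For the second, let $m$ be the least integer satisfying (\ref{eq:steps}).
The value $\tau$ is the largest $s$ for which the Hankel matrix with the
entries $(u_0,H^{i+j}(H-s)u_0)$, $0\leq i,j\leq m$, is positive
semidefinite. It lies in $[\mu_0-K,\mu_0]$ and can be located by
bisection once the moments up to the order $2m+1$ are known. These are
obtained from a linked cluster expansion, in the manner of \cite{PR}. For
a set $G$ of monomials with sum $H_G$, consider the formal power series
\begin{equation*}
f_G(t)=\ln\,(u_0,e^{tH_G}u_0),\qquad
\tilde f_G=\sum_{G'\subseteq G}(-1)^{|G\setminus G'|}f_{G'}.
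\end{equation*}
The $\tilde f_G$ sum to $\ln\,(u_0,e^{tH}u_0)$. The series $\tilde f_G$
consists of those terms of $f_G$ in which the coefficients of all
monomials in $G$ occur, and is thus of the order $t^{|G|}$. It vanishes
if $G$ splits into two nonempty parts without a common index, because the
corresponding operators commute and their expectation values in $u_0$
factorize. Only connected sets of at most $2m+1$ monomials remain. As
every monomial meets at most $2kJ$ others, there are at most $MC^m$ such
sets, and they can be listed at a cost of this order. Each involves at
most $2k(2m+1)$ orbitals and requires at most $C^m$ operations.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
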